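# Counting Leaves: A Short Hardness Proof for Local Search in Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harviainen, Sommer, and Sorge studied how to improve a decision tree by adjusting the thresholds of a few cuts or by exchanging a few cuts. Both problems are hard for the number $d$ of features and for the domain size $D$, but fixed-parameter tractable for $d+D$. The difficult part of this classification is W[1]-hardness for $d$ when no errors are allowed, which they proved by two long reductions. We replace these by one short reduction, verified by a parity argument and a count of leaves. It keeps every restriction in the original theorems and yields an $|\mathcal I|^{\Omega(d)}$ lower bound, under the exponential time hypothesis, also for learning minimum-size trees. We include short proofs of the complementing results.

## 1 Introduction

A decision tree classifies a data point by a sequence of *cuts*, each comparing one feature with a threshold. Such trees are usually built greedily [1], so one may hope to improve them afterwards by local search. Harviainen, Sommer, and Sorge [4] formalized this in two problems. In THRESHOLD ADJUSTMENT we may change the thresholds of $k$ cuts, and in CUT EXCHANGE we may change their features as well. The goal is a tree with at most $t$ errors.

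They showed that neither few features nor small domains make the problems tractable, whereas the two together do. Most of the work goes into the first claim: both problems are W[1]-hard for $d$ even if $t=0$ [4, Thms. 5.1 and 5.2]. This is the main theorem that we reprove (Theorem 3.1).

The original proofs, the only ones we know of, adapt a reduction for pruning [5, Thm. 5.10]. In one direction they follow each type of example through the tree. In the other they determine which cuts a solution must contain. For THRESHOLD ADJUSTMENT they also need filler examples, a second layer of cuts, and four "rescue" features per color class. Our proof needs none of these. The table compares the reductions, all of which start from MULTICOLORED INDEPENDENT SET with $\kappa$ classes.

| | Exchange [4] | Adjustment [4] | Both, this paper |
|---|---|---|---|
| Features | $2\kappa+2$ | $6\kappa+1$ | $2\kappa$ |
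| Bound on $\delta_{\max}$ (Section 2) | 6 | 20 | 6 |
| The cuts form a path | yes | no | yes |
| Checking the intended solution | by example type | by example type | by parity |
| Extracting an independent set | analysis of cuts | analysis of cuts | count of leaves |

The geometry we use is known. Giannopoulos et al. [3, Secs. 2 and 3] proved hardness of empty-box problems using a blue origin, alternating lines in orthogonal planes, and one point per forbidden pair of vertices. Apart from its dummy examples, our data set is a variant of theirs. Alternating labels are used to exhaust a budget of cuts in [4, 5, 6], and dummy examples are used to fill the input tree in [4].

The simplification comes from three observations. **(1)** If labels agree with the parity of the values, then one argument checks all but one leaf of the intended solution. **(2)** Counting leaves produces the independent set, whatever the cuts of the solution are. **(3)** If all dummy examples have the same label, then they never have to be separated from each other.

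Section 2 fixes notation, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 complete the classification with the algorithms and the hardness for constant $D$. Those two sections streamline known arguments and are not used in Section 3.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[0,m]=\{0,\dots,m\}$. The unit vector of feature $f$ is $\mathbf 1_f$, and vectors are compared coordinatewise.

**Decision trees.** A data set consists of $n$ *examples* $e\in\mathbb R^d$, each labeled red or blue. A decision tree is an ordered binary tree whose leaves carry labels and whose inner nodes are cuts. The cut $(f,\theta)$ sends $e$ left if $e[f]\le\theta$ and right otherwise. An example is an *error* if its label differs from that of the leaf it reaches. A leaf is *pure* if no two examples in it have different labels.

The points of $\mathbb R^d$ that reach a node form a *box*, that is, a product of intervals. A box is convex. If it contains some points, then it contains every point between their coordinatewise minimum and maximum.

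A *comb* is a tree given by a sequence of cuts, each the left child of the previous one. The right child of each cut is a leaf, its *side leaf*. The one remaining leaf is the *last leaf*. Thus $e$ ends in the side leaf of the first cut $(f,\theta)$ with $e[f]>\theta$, or in the last leaf if there is no such cut.

**Local search.** An *adjustment* changes the threshold of one cut. An *exchange* may change both its feature and its threshold. As in [4], relabeling leaves is free.

> THRESHOLD ADJUSTMENT / CUT EXCHANGE
>
> *Input:* A data set, a decision tree with $s$ cuts, and integers $k\le s$ and $t\le n$.
>
> *Question:* Can at most $k$ adjustments / exchanges, followed by relabeling leaves, give a tree with at most $t$ errors?

For $t=0$, the task is therefore to make every leaf pure.

**Reasonability.** A tree is *reasonable* if every leaf contains an example and carries a most frequent label of its examples [5]. Input trees are reasonable unless stated otherwise, so $s\le n$.

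**Parameterized complexity.** We write $|\mathcal I|$ for the input size and put $\ell=s-k$. The domain size $D$ is the largest number of distinct values in one feature. The parameter $\delta_{\max}$ is the largest number of features in which a red and a blue example differ.

In MULTICOLORED INDEPENDENT SET we are given a graph $G$ with vertex classes $V_1,\dots,V_\kappa$ and seek an independent set with one vertex from each class. This problem is W[1]-hard for $\kappa$. Under the exponential time hypothesis (ETH), it has no $h(\kappa)\cdot|G|^{o(\kappa)}$-time algorithm for any computable $h$ [2, Chs. 13 and 14].

We may assume that no edge lies inside a class and that all classes have the same size $p\ge2$. To achieve this, delete such edges and pad each class with vertices adjacent to all vertices of the other classes.

## 3 From Independent Sets to Local Search for Decision Trees

**Theorem 3.1.** *THRESHOLD ADJUSTMENT and CUT EXCHANGE are W[1]-hard for $d$ and, under ETH, have no $h(d)\cdot|\mathcal I|^{o(d)}$-time algorithm for any computable $h$. This holds even if $t=0$, $\delta_{\max}\le6$, and the input tree is a reasonable comb. For CUT EXCHANGE, it holds even if additionally $\ell=0$.*

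*Proof.* We reduce from MULTICOLORED INDEPENDENT SET.

**Construction.** There are two features $x_i,y_i$ for each $i\in[\kappa]$. The examples are as follows.

- The *origin* is a blue example.
- The *line examples* of class $i$ are $j\,\mathbf 1_{x_i}+(2p-j)\,\mathbf 1_{y_i}$ for $j\in[2p-1]$. They are blue for odd $j$ and red for even $j$. We identify the $p$ blue ones with the vertices of $V_i$.
- For each edge $uv$, there is a red *edge example*. It is obtained from $u+v$ by decreasing each of the four nonzero values by one.
- For each feature $f$ and each $\theta\in\Theta=\{2p,2p+2,\dots,6p-6\}$, there is a blue *dummy example* $(\theta+1)\,\mathbf 1_f$.

All values are nonnegative integers, and they have the following property.

> $(\ast)$ Every nonzero value of a blue example is odd. Every value of a red example is even and at most $2p-2$.

The *block* of feature $f$ consists of the $2p-2$ cuts $(f,\theta)$ with $\theta\in\Theta$, in decreasing order of $\theta$. For THRESHOLD ADJUSTMENT, the input tree is the comb formed by all $2\kappa$ blocks, one after another. For CUT EXCHANGE, we use only the first $\kappa$ blocks. Each leaf gets a most frequent label of its examples. We set
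$$k=\kappa(2p-2)\qquad\text{and}\qquad t=0.$$

The side leaf of $(f,\theta)$ contains $(\theta+1)\mathbf 1_f$ and the last leaf contains the origin, so both trees are reasonable. The second tree has $k$ cuts, so $\ell=0$. Red examples have at most four nonzero values and blue examples at most two, so $\delta_{\max}\le6$.

**Correctness.** $(\Rightarrow)$ Let $z$ be the sum of the vertices of a multicolored independent set. Every value of $z$ is odd, and $z[x_i]+z[y_i]=2p$ for all $i$. The *staircase* of feature $f$ is the sequence of cuts
$$(f,2p-2),\ (f,2p-3),\ \dots,\ (f,z[f]).$$
It has $2p-1-z[f]\le 2p-2$ cuts and is empty if $z[f]=2p-1$. The two staircases of a class have $2p-2$ cuts together, so all staircases together have exactly $k$.

For THRESHOLD ADJUSTMENT, turn the first cuts of each block into the staircase of its feature. For CUT EXCHANGE, replace the $k$ cuts by the staircases, one after another. We claim that in both cases every leaf is now pure.

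Consider the side leaf of a cut $(f,\theta)$. If $\theta\ge2p-2$, then it contains no red example by $(\ast)$. Otherwise the cut directly follows $(f,\theta+1)$ in a staircase. All examples in its side leaf then have the value $\theta+1>0$ in $f$, so they have the same label by $(\ast)$.

Suppose that the last leaf contains a red example $e$. Then $e[f]\le z[f]$ for every $f$, by the last cut of the staircase of $f$, or by $(\ast)$ if that staircase is empty. By parity, $e[f]<z[f]$ for every $f$. Hence $e[x_i]+e[y_i]<2p$ for all $i$, and $e$ is not a line example. So $e$ is the example of an edge $uv$, and $u+v\le z$.

If $u\in V_i$, then the values of both $u$ and $z$ in $x_i,y_i$ sum to $2p$. Since $u\le z$, they agree in these features, so $u$ belongs to the independent set. The same holds for $v$, a contradiction.

$(\Leftarrow)$ Consider an error-free tree obtained by at most $k$ operations. Call a leaf *occupied* if it contains the origin or a line example. An unmodified cut has threshold at least $2p$, so its side leaf is not occupied. Hence at most $k+1$ leaves are occupied. One of them is the leaf $B$ of the origin.

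No leaf contains two line examples of the same class. Indeed, by convexity it would contain two consecutive ones, and these have different labels. A leaf that contains line examples of two different classes also contains their coordinatewise minimum, which is the origin. Thus every leaf other than $B$ contains at most one line example.

There are $\kappa(2p-1)=k+\kappa$ line examples, and at most $k$ of them lie outside $B$. So $B$ contains one from each class. Like the origin they are blue, and hence they are vertices. If two of them, $u$ and $v$, were adjacent, then their red edge example would lie between the origin and $\max(u,v)=u+v$. It would therefore lie in $B$, which is impossible. So these vertices form a multicolored independent set.

**Lower bound.** The construction takes polynomial time and has $d=2\kappa$. Both W[1]-hardness and the ETH bound follow. ∎

To illustrate, let $p=3$. The line of class $i$ consists of $(1,5),(2,4),(3,3),(4,2),(5,1)$. Selecting the vertex $(3,3)$ uses the cuts $(x_i,4),(x_i,3),(y_i,4),(y_i,3)$, which remove the other four points one at a time. Edge examples of the two unselected vertices project to $(0,4)$ or $(4,0)$, so they leave together with the red points $(2,4)$ and $(4,2)$. Those of the selected vertex project to $(2,2)$ and must be removed at their other endpoint.

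**Learning minimum-size trees.** Kobourov et al. [6] showed that a minimum-size error-free tree can be found in $O(n^{2d+1}d)$ time, but under ETH not in $h(d)\cdot n^{o(d/\log d)}$ time. Our reduction removes the logarithm.

**Corollary 3.2.** *Deciding whether a data set has an error-free tree with at most a given number of cuts is W[1]-hard for $d$. Under ETH, it cannot be done in $h(d)\cdot|\mathcal I|^{o(d)}$ time. Both statements hold even if $\delta_{\max}\le6$.*

*Proof.* Use the same data set with size bound $k$. Direction $(\Rightarrow)$ for CUT EXCHANGE gives an error-free tree with $k$ cuts. Conversely, any tree with at most $k$ cuts has at most $k+1$ leaves, and the count in $(\Leftarrow)$ uses nothing else about its shape. ∎

**Keeping the leaf labels.** Our solutions relabel leaves, as the problem definitions permit. The reductions in [4] happen not to do so. This is not part of the theorem, but one more feature $g$ achieves it here too.

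Recolor the dummy examples at the second, fourth, … cut of each block red, and give them the value 2 in $g$. Add the red examples $2\cdot\mathbf 1_g$ and $4\cdot\mathbf 1_g$, and put the cut $(g,2)$ at the top of the comb. Allow $k+1$ operations, and add copies of the origin until the last leaf has a blue majority.

In $(\Rightarrow)$, lower the top cut to $(g,0)$, which removes all new red examples. Blocks and staircases both have even length, and their side leaves alternate blue, red, …. A blue dummy example ends in its old leaf, in the first side leaf of a staircase, or in the last leaf. So no label changes.

In $(\Leftarrow)$, separating $2\cdot\mathbf 1_g$ from the origin requires a modified cut $(g,\theta)$ with $0\le\theta<2$. Its side leaf is not occupied, so again at most $k+1$ leaves are occupied.

## 4 Algorithms for Both Problems

We derive the algorithms of [4, Thms. 4.1, 4.2, 4.4, and 4.5] from a single recurrence, that of the dynamic program in [4]. Let $a$ be the number of features available to an operation: $a=1$ for THRESHOLD ADJUSTMENT and $a=d$ for CUT EXCHANGE.

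After replacing values by their ranks, we may assume that values lie in $[D]$ and thresholds in $[0,D]$. We write $S_{\le}[f,\theta]$ and $S_{>}[f,\theta]$ for the two parts into which the cut $(f,\theta)$ splits an example set $S$.

Let $Q(v,S,j)$ be the least number of errors that the subtree at $v$ can make on $S$ after at most $j$ operations and relabeling. At a leaf, this is the number of examples in $S$ with the less frequent label. At a cut $v$ with left child $u$ and right child $w$,
$$Q(v,S,j)=\min\Big(Q\big(u,S_{\le}[f,\theta],j'\big)+Q\big(w,S_{>}[f,\theta],j''\big)\Big).\tag{1}$$
The minimum ranges over two kinds of choices, with $j',j''\ge0$:

- $(f,\theta)$ is the current cut at $v$, and $j'+j''=j$;
- $(f,\theta)$ is any cut that one operation can put at $v$, and $j'+j''=j-1$.

The recurrence holds because, once the cut at $v$ and the two budgets are fixed, the subtrees are optimized independently.

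**The parameter $d+D$.** As in [4, 5, 6], we tabulate the recurrence over boxes.

**Theorem 4.1.** *Both problems can be solved in $O\big((D+1)^{2d+1}\,a\,nk^2+ns\big)$ time.*

*Proof.* If $k=0$, classify all examples in $O(ns)$ time. Otherwise, represent each set $S$ arising in (1) by a box, which is either empty or of the form $\prod_f(l_f,r_f]$ with integers $0\le l_f<r_f\le D$. There are $N=1+\binom{D+1}{2}^d$ such boxes, and $Nd=O((D+1)^{2d})$.

Counting the labels in all boxes takes $O(Nnd)$ time. There are $O(sNk)$ entries at cuts. Each is a minimum of $O(aDk)$ terms, and each term takes $O(d)$ time. Since $s\le n$, the bound follows. It also covers the $O(ndD)$ time needed to compute ranks. ∎

**The parameters $s+t$ and $d+s+t$.** We keep the binary search used in [4], which goes back to Ordyniak and Szeider [7]. Following the approach of [6], we branch inside the recursion. This removes the advance guessing of modified cuts, leaf labels, and errors per leaf.

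**Theorem 4.2.** *Both problems can be solved in $s^{O(s+t)}\,a^k\cdot|\mathcal I|^{O(1)}$ time.*

*Proof.* We decide recursively whether $Q(v,S,j)\le\tau$, starting at the root with $j=k$ and $\tau=t$. At a cut, try all splits $\tau=\tau'+\tau''$ and all choices in (1) except that of a new threshold.

The value $Q$ cannot decrease when $S$ grows. So the thresholds $\theta$ with $Q(u,S_{\le}[f,\theta],j')\le\tau'$ form an initial segment of $[0,D]$ that contains $0$. The largest of them is the best choice, since it passes the smallest set to $w$. We find it by binary search and then make one call at $w$.

Apart from the choice of a feature, a call spawns at most
$$b=(k+1)(t+1)\big(\lceil\log_2(D+1)\rceil+3\big)$$
further calls. A branch of the recursion has length at most $s$ and chooses a feature at most $k$ times. Hence there are at most $(s+1)b^sa^k$ calls, each doing polynomial work.

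Applying $x^s\le s!\exp(x)$ to the last two factors of $b$ gives
$$b^s\le(s+1)^{3s}\exp(t)\,(D+1)^{O(1)}.$$
This proves the bound for $s\ge2$. For $s\le1$, the number of calls is polynomial. ∎

## 5 Complementing Hardness for Small Domains

It remains to show that $d$ cannot be dropped from the parameter $d+D$. We recall the reduction of [4, 7] from HITTING SET. That problem asks for $\kappa\le|U|$ elements of a universe $U$ that meet every member of a given family of nonempty sets. It is NP-hard, and W[2]-hard for $\kappa$ [2].

**Proposition 5.1.** *For arbitrary input trees, both problems are NP-hard and W[2]-hard for $k$ even if $t=0$ and $D=2$. For reasonable trees, this holds with $D=3$ for THRESHOLD ADJUSTMENT, and with $D=2$ and $\ell=0$ for CUT EXCHANGE.*

*Proof.* Take $U$ as the set of features. The origin is blue, and the characteristic vectors of the sets are red. Use the comb of the cuts $(f,1)$ for $f\in U$, with $k=\kappa$ and $t=0$.

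Lowering the thresholds of the features in a hitting set to $0$ makes all leaves pure. Conversely, a cut that separates the origin from the vector of a set $A$ has its feature in $A$ and its threshold in $[0,1)$. It is therefore a modified cut. So the features of the modified cuts hit every set.

To obtain a reasonable tree, add the red examples $2\cdot\mathbf 1_f$ for $f\in U$, which gives $D=3$. (The proof of [4, Thm. 5.3] also adds values at this step.) For CUT EXCHANGE, we can instead add $\kappa$ new features $g$ with blue examples $\mathbf 1_g$, and start from the comb of the cuts $(g,0)$. A solution exchanges these for the cuts $(f,0)$ of a hitting set. In both cases no leaf of the input tree is empty, we label by majority, and the argument above applies. ∎

## 6 Outlook

Hardness for the number of features follows from a count of leaves, and the same count covers both local-search operations and learning from scratch. The reduction uses a budget $k$ that grows with the graph, and for THRESHOLD ADJUSTMENT it leaves half of the cuts unmodified. It therefore does not settle two questions raised in [4]: the complexity of CUT EXCHANGE for $d+k+t$, and that of THRESHOLD ADJUSTMENT for $d+\ell+t$.
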